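# How Many Pre-Trained Models Does Downstream-Task Robustness Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax pre-training returns the single model with the smallest worst-case excess risk over all mixtures of $T$ upstream tasks. We ask how many pre-trained models are needed to reduce this risk to a fraction $\epsilon$ of its minimax value. A downstream task may select one model, average the models, or merge them with signed coefficients. For quadratic losses with condition number $\kappa$ and sufficiently many tasks, we prove that the three worst-case answers are $T^{\Theta(\kappa/\epsilon)}$, $T^{\Theta(\kappa/\sqrt\epsilon)}$ and $T^{\Theta(\sqrt\kappa\log(1/\epsilon))}$. For general smooth strongly convex losses, all three are $T^{\Theta(\kappa/\epsilon)}$. The lower bounds for signed merging hold for every affine subspace of parameters. In particular, $O(\log d)$ quadratic tasks with condition number $O(\log^2 d)$ can require a constant fraction of all $d$ directions to remain trainable, even for constant $\epsilon$.

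## 1 Introduction

A foundation model is trained before its downstream task is known. Wang, Chen, Xie, Fang and Lin [1] therefore propose to judge it by its worst downstream task, and call this goal *downstream-task robustness*. In their analysis, the upstream losses are smooth and strongly convex, and the downstream losses are their convex combinations. Minimizing the largest upstream risk is then optimal for the worst-case initial risk.

Since no single model can do better, any further improvement must come from keeping several models. One can pre-train with several task weightings and let each downstream user choose among the results. The user could also average their parameters [2, 3] or merge them with coefficients of either sign [4]. For example, from models trained on different mixtures of languages, one would like to assemble a good model for every other mixture. This paper determines how many models that takes.

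General bounds for approximate Pareto sets are exponential in $T$ [5, 6, 7]. For quadratic losses, model reduction provides subspaces of dimension polynomial in $T$ [8, 9], but we know of no matching lower bound on the degree. We prove that the worst-case number of models is $T^{\Theta(k)}$, with $k$ as in Table 1.

| Adaptation rule | Quadratic losses | Smooth strongly convex losses |
|---|---|---|
| Selection | $\kappa/\epsilon$ | $\kappa/\epsilon$ |
| Averaging | $\kappa/\sqrt\epsilon$ | $\kappa/\epsilon$ |
| Signed merging | $\sqrt\kappa\,\log(1/\epsilon)$ | $\kappa/\epsilon$ |

*Table 1: The exponent of $T$, up to absolute constant factors (Theorem 5.1).*

There are three contributions. (i) We prove matching upper and lower bounds for all six entries. (ii) We construct quadratic tasks on which no subspace substantially improves on Chebyshev acceleration. As $\epsilon\to0$, this determines the exponent for signed merging within a factor $1.39$. (iii) We give a greedy procedure that attains the accelerated exponent using only actual pre-trained models.

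## 2 Setup and Methodology

Let $f_t(\theta)=\mathbb E_{z\sim P}[\ell_t(\theta,z)]$ be the risk of upstream task $t\in[T]$, where $\theta\in\mathbb R^d$. Following [1, Section 5], each $f_t$ is strongly convex and smooth, with minimum zero. After rescaling, it is $1$-strongly convex and $\kappa$-smooth, with $\kappa>1$. We call this a *smooth family*. It is a *quadratic family* if each $f_t$ has a constant Hessian $A_t$, so that $I\preceq A_t\preceq\kappa I$.

A downstream task is a point $\lambda$ of the probability simplex $\Delta_T$. Write
$$f_\lambda=\sum_t\lambda_tf_t,\qquad \theta_\lambda=\arg\min f_\lambda,\qquad r_\lambda(\theta)=f_\lambda(\theta)-f_\lambda(\theta_\lambda).$$
A subscript $S\subseteq[T]$ denotes the uniform mixture on $S$. Let $\theta_{\max}$ be the minimax pre-trained model, and let
$$F=\min_\theta\max_t f_t(\theta)$$
be its value. The assumptions give
$$\tfrac12\|\theta-\theta_\lambda\|^2\le r_\lambda(\theta)\le\max_tf_t(\theta),\qquad f_\lambda(\theta_\lambda)\le F,\qquad\|\nabla f_t\|^2\le2\kappa f_t.\tag{1}$$
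At the vertices of the simplex, $r_\lambda$ equals $f_t$. Hence $\max_\lambda r_\lambda=\max_tf_t$, and $F$ is exactly the best worst-case excess risk of one model.

**Definition 2.1.** A set $W\subseteq\mathbb R^d$ is *$\epsilon$-robust* if for every $\lambda\in\Delta_T$ some $\theta\in W$ satisfies $r_\lambda(\theta)\le\epsilon F$.

A *library* $\mathcal M$ is a finite set of models of the form $\theta_\lambda$. Both methods compared in [1] produce such models. For $\theta_{\max}$, this follows from the optimality condition $0\in\operatorname{conv}\{\nabla f_t(\theta_{\max})\}$.

Selection, averaging and signed merging give access to $\mathcal M$, its convex hull and its affine hull, respectively. Let $N_{\rm sel}$, $N_{\rm avg}$ and $N_{\rm aff}$ be the smallest library sizes that make these sets $\epsilon$-robust. Then $N_{\rm aff}\le N_{\rm avg}\le N_{\rm sel}$.

Logarithms are natural, and $\Pi_W$ is the Euclidean projection onto $W$. We write
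$$\gamma=\gamma(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
For $\kappa\ge3$ we have $2/\sqrt\kappa\le\gamma\le3/\sqrt\kappa$.

## 3 Algorithm

For selection and averaging, it suffices to pre-train on every multiset of $k$ tasks. The resulting library $\mathcal G_k=\{\theta_\lambda:k\lambda\in\mathbb Z^T\}$ has at most $T^k$ members.

**Theorem 3.1.** *For every smooth family, $\mathcal G_k$ is $(2\kappa/k+\kappa^2/k^2)$-robust. For every quadratic family, $\operatorname{conv}\mathcal G_k$ is $(\kappa^2/k^2)$-robust.*

For signed merging, we grow the library from the minimax model. Each round computes the task gradients at the current library. It then adds models until every approximation error has only a small component in the span of these gradients.

> **Algorithm 1: Gradient-Tested Library Growth**
>
> **Input:** a number of rounds $k$ and a tolerance $\eta>0$.
>
> Set $\mathcal M\leftarrow\{\theta_{\max}\}$.
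>
> **For** $j=1,\dots,k$:
>
> 1. Set $V_j\leftarrow\operatorname{span}\{\nabla f_t(\theta):t\in[T],\ \theta\in\mathcal M\}$.
> 2. While some $\lambda$ satisfies $\|\Pi_{V_j}(\theta_\lambda-\Pi_{\operatorname{aff}\mathcal M}\theta_\lambda)\|>\eta\sqrt{2F}$, add $\theta_\lambda$ to $\mathcal M$.

**Theorem 3.2.** *Consider a quadratic family. Let $0<\epsilon<1$ and $0<\zeta\le1/3$, and set*
$$\kappa'=\kappa\,\frac{1+\zeta}{1-\zeta},\qquad k=\left\lceil\frac{\log(6/\epsilon)}{2\gamma(\kappa')}\right\rceil,\qquad\eta=\frac{\zeta\epsilon}{k\kappa}.$$
*Algorithm 1 returns at most $(1+T/\eta^2)^k$ models, and their affine hull is $\epsilon$-robust.*

**Remark 3.3.** If arbitrary vectors may be stored, this rate follows from known Krylov constructions [9, 10]. Theorem 3.2 obtains it with minimizers of mixtures. General theorems on bases of solutions [11, 12] work in one fixed norm, whereas excess risk uses a different norm for each $\lambda$. Converting between these norms would replace $\log(1/\epsilon)$ by $\log(\kappa/\epsilon)$.

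## 4 Hard Instances

For integers $1\le k\le s\le T$, put
$$P(s,k)=\binom Tk\Big/\binom sk^2.$$
For fixed $s$ and $k$, this is of order $T^k$.

### 4.1 Quadratic Scenario

The main lower bound applies to all affine subspaces, whether or not they are spanned by trained models.

**Theorem 4.1.** *Let $\kappa>1$ and $1\le k\le s\le T$. There is a quadratic family in dimension $d=\sum_{j=0}^k\binom Tj$ with the following property. If*
$$\epsilon<\frac{k}{8s}\Big(1-\frac1\kappa\Big)^2\exp\!\Big(-2\gamma s\arcsin\sqrt{k/s}\Big),\tag{2}$$
*then every $\epsilon$-robust affine subspace $W$ satisfies $\dim W+1>P(s,k)/2$.*

For $s=k$, the theorem gives $N_{\rm aff}>\frac12\binom Tk$ whenever $\epsilon<\frac18(1-1/\kappa)^2e^{-\pi\gamma k}$.

**Remark 4.2.** The theorem also limits fine-tuning in a subspace that is chosen before $\lambda$ is known. For arbitrarily large $d$, there are $O(\log d)$ quadratic tasks with $\kappa=O(\log^2d)$ for which every $\frac1{16}$-robust affine subspace has dimension greater than $d/4-1$. Appendix C gives the parameters.

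Selection and averaging need much larger libraries.

**Proposition 4.3.** *Let $\kappa\ge3$, and let $k$ be a positive integer with $48k\le T$.*

*(a) If $\kappa/2\le k\le\kappa/(32\epsilon)$, some quadratic family has $N_{\rm sel}\ge P(2k,k)$.*

*(b) If $\kappa/144\le k\le\kappa/(864\sqrt\epsilon)$, some quadratic family has $N_{\rm avg}\ge P(48k,k)/48$.*

### 4.2 Smooth Scenario

Adding one non-quadratic regularizer, shared by all tasks, can remove the advantage of merging.

**Proposition 4.4.** *Let $\kappa\ge3$, and let $k$ be an integer with $2k\le T$ and $\kappa/2\le k\le\kappa/(1024\epsilon)$. There is a smooth family for which every $\epsilon$-robust affine subspace $W$ satisfies $\dim W+1>P(2k,k)/2$.*

## 5 Explanation

The bounds of Sections 3 and 4 match.

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for $\kappa\ge3$, $0<\epsilon\le10^{-5}$ and $T\ge(\kappa/\epsilon)^2$. Fix a cell of Table 1, with entry $k_0$. Let $N$ be the largest library size required by that rule over that class of families, in all dimensions. Then*
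$$T^{c_1k_0}\le N\le T^{c_2k_0}.$$

**Corollary 5.2.** *Fix $\kappa>1$, let $N$ be the largest value of $N_{\rm aff}$ over quadratic families, and put $k_*=\log(1/\epsilon)/(2\gamma)$. As $\epsilon\to0$,*
$$(0.72-o(1))\,k_*\le\liminf_{T\to\infty}\frac{\log N}{\log T}\le\limsup_{T\to\infty}\frac{\log N}{\log T}\le(1+o(1))\,k_*.$$

Informally, a library of size $T^k$ can record how any $k$ tasks interact. Selection uses it to replace a mixture by $k$ sampled tasks, and pays a variance of order $\kappa/k$. Averaging removes the variance and leaves a squared bias of order $\kappa^2/k^2$. Nonnegative coefficients cannot always remove this bias. In our example, every pre-trained model satisfies a convex inequality, which averaging preserves. Signed coefficients can cancel the bias and reach the accuracy of $k$ accelerated gradient steps.

The hard family for signed merging has one coordinate for each set of at most $k$ tasks. Task $t$ couples the coordinate $U$ with $U\cup\{t\}$. The optimum of a mixture can therefore use the coordinate $S$ only if every task of $S$ is present. We tune the couplings so that this coordinate has constant magnitude for $|S|$ up to order $\sqrt\kappa$. Different sets $S$ then require orthogonal directions.

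## 6 Conclusion

Reducing the minimax risk to any fixed fraction of its value takes a number of models polynomial in $T$. We have determined the degree, up to constants, for three adaptation rules and two classes of losses. For quadratic losses, negative merging coefficients reduce its dependence on $1/\epsilon$ from polynomial to logarithmic. Smoothness and strong convexity alone do not guarantee this gain. The exact constant in Corollary 5.2 remains open, as does the rate for intermediate classes such as losses with Lipschitz Hessians.

---

# *Supplementary Materials*

## A Related Work

**Approximate Pareto sets.** The study of small sets of solutions that serve all trade-offs goes back at least to [5]. Recent work constructs portfolios for weighted sums [6], proves $2^{O(T)}$ bounds for constant-factor covers of convex sets [7], and uses Pareto covering numbers in transfer learning [13]. These results need no smoothness of the losses and use different error criteria. Their general size bounds are exponential in $T$. Under the assumptions of [1], we obtain polynomial bounds of optimal degree and also allow the stored solutions to be combined.

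**Model merging.** Weight averaging [2, 3] and task arithmetic [4] motivate our second and third rules. Yang et al. [14] observe experimentally that leaving the span of the task vectors improves performance. Theorem 4.1 shows that even the best subspace can need dimension $T^{\Omega(\sqrt\kappa)}$.

**Parametric linear systems.** For quadratic tasks, $\theta_\lambda$ solves a linear system that depends affinely on $\lambda$. Polynomial expansions [8] and Krylov spaces [9, 10] give upper bounds on the Kolmogorov widths of such solution sets. Bachmayr and Cohen [8] show that these widths can be much smaller than polynomial expansions suggest in structured problems. Theorem 4.1 limits such improvements for general positive definite systems with many parameters. Li and Zhang [15] study optimal widths under general holomorphic maps, while our lower bound is realized by linear systems with a prescribed condition number. Algorithm 1 is a variant of the greedy reduced basis method [11, 12].

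**Techniques.** Theorem 3.1 combines Maurey's sampling argument [16] with standard leave-one-out stability [17]. The fact that averaging empirical minimizers leaves a second-order bias is known from distributed estimation [18]. The main new content is Theorem 3.2 and the lower bounds. Theorem 4.1 adapts the idea of a tridiagonal worst-case quadratic [19] to the levels of the Boolean lattice. The constant $\min_\varphi\varphi/\sin^2\varphi\approx1.38$ behind Corollary 5.2 also arises in quantum search [20].

## B Proofs

### B.1 Upper Bounds

#### B.1.1 Proof of Theorem 3.1

Fix $\lambda$ and draw $t_0,\dots,t_k$ independently from $\lambda$. Let $\tilde\theta$ minimize $\Phi=\sum_{i=0}^kf_{t_i}$, and let $\hat\theta$ minimize $\Phi-f_{t_0}$. Then $\hat\theta$ lies in $\mathcal G_k$ and is independent of $t_0$.

Put $g=\nabla f_{t_0}(\tilde\theta)$ and $\delta=\hat\theta-\tilde\theta$. By exchangeability,
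$$\mathbb Ef_{t_0}(\tilde\theta)=\frac{\mathbb E\Phi(\tilde\theta)}{k+1}\le f_\lambda(\theta_\lambda)\le F,\qquad\mathbb Eg=\frac{\mathbb E\nabla\Phi(\tilde\theta)}{k+1}=0.\tag{3}$$
The function $\Phi-f_{t_0}$ is $k$-strongly convex and has gradient $-g$ at $\tilde\theta$, so $\|\delta\|\le\|g\|/k$. Smoothness and (1) give
$$f_{t_0}(\hat\theta)\le f_{t_0}(\tilde\theta)+\frac{\|g\|^2}k+\frac{\kappa\|g\|^2}{2k^2}\le\Big(1+\frac\kappa k\Big)^2f_{t_0}(\tilde\theta).$$
Taking expectations and using (3) yields $\mathbb Er_\lambda(\hat\theta)\le(2\kappa/k+\kappa^2/k^2)F$. This proves the first claim.

For a quadratic family, let $A=\sum_t\lambda_tA_t$, $\bar\theta=\mathbb E\hat\theta\in\operatorname{conv}\mathcal G_k$ and $v=\bar\theta-\theta_\lambda$. The gradients are affine, so
$$Av=\nabla f_\lambda(\bar\theta)=\mathbb E\nabla f_{t_0}(\hat\theta)=\mathbb E[g+A_{t_0}\delta]=\mathbb E[A_{t_0}\delta].$$
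By Cauchy–Schwarz, $v^\top Av\le(v^\top Av)^{1/2}(\mathbb E\,\delta^\top A_{t_0}\delta)^{1/2}$. Hence, by (1) and (3),
$$2r_\lambda(\bar\theta)=v^\top Av\le\kappa\,\mathbb E\|g\|^2/k^2\le2\kappa^2F/k^2.\qquad\blacksquare$$

#### B.1.2 Proof of Theorem 3.2

If $F=0$, every $\theta_\lambda$ equals $\theta_{\max}$ and there is nothing to prove. Otherwise replace $f_t(\theta)$ by $f_t(\theta_{\max}+\sqrt{2F}\theta)/(2F)$, which preserves the Hessians. We may thus assume that $\theta_{\max}=0$ and $F=1/2$. Then $\|\theta_\lambda\|\le1$ by (1), and $W=\operatorname{aff}\mathcal M$ is a linear subspace. Let $W_j$ be this subspace after round $j$, with $W_0=\{0\}$.

**Size.** Suppose round $j$ adds a model with residual $z=\theta_\lambda-\Pi_W\theta_\lambda$. Then $\operatorname{tr}(\Pi_{V_j}\Pi_W)$ increases by $\|\Pi_{V_j}z\|^2/\|z\|^2>\eta^2$. This trace lies between $0$ and $\dim V_j$, and $\dim V_j$ is at most $T$ times the library size at the start of the round. Each round therefore multiplies the size by at most $1+T/\eta^2$.

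**Two Gram matrices.** Fix $\lambda$. Put $x=\theta_\lambda$, $A=\sum_t\lambda_tA_t$ and $z_j=x-\Pi_{W_j}x$. We need a point $w\in W_k$ with $(x-w)^\top A(x-w)\le\epsilon$. For $0\le i,j\le k$, define
$$G_{ij}=z_i^\top z_j,\qquad H_{ij}=z_i^\top Az_j,$$
and let $D$ be the diagonal part of $H$. We have $G\preceq H\preceq\kappa G$ and $H_{00}=2r_\lambda(0)\le1$. If some $H_{jj}\le\epsilon$ we are done, so assume $D\succeq\epsilon I$.

Since the gradients are affine, $V_j$ contains $\nabla f_\lambda(w)$ for every $w\in W_{j-1}$. For $i<j$, this gives $Az_i=-\nabla f_\lambda(\Pi_{W_i}x)\in V_j$. The stopping rule then implies
$$|H_{ij}|\le\|Az_i\|\,\|\Pi_{V_j}z_j\|\le\kappa\eta.$$
Thus $\|H-D\|\le k\kappa\eta=\zeta\epsilon$, and
$$(1-\zeta)D\preceq H\preceq(1+\zeta)D.$$
In particular, $G$ is invertible. The matrix $M=G^{-1}D$ is self-adjoint in the inner product defined by $D$. Its spectrum lies in $[1/(1+\zeta),\,\kappa/(1-\zeta)]$, an interval whose endpoints have ratio $\kappa'$.

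**Tridiagonal structure.** The spaces $W_j$ are nested, so $G_{ij}=\|z_{\max(i,j)}\|^2$. Hence $G=J\Lambda J^\top$, where $J_{il}=\mathbf 1\{i\le l\}$ and $\Lambda$ is diagonal with entries $\|z_l\|^2-\|z_{l+1}\|^2$, taking $z_{k+1}=0$. As $J^{-1}$ is bidiagonal, $G^{-1}$ and $M$ are tridiagonal.

Let $e_0,\dots,e_k$ be the standard basis. The last column of $G$ is a nonzero multiple of $\mathbf 1$, so $\mathbf 1^\top M$ is a multiple of $e_k^\top$. By tridiagonality,
$$\mathbf 1^\top M^ie_0=0\qquad(1\le i\le k).\tag{4}$$

**Accuracy.** The rescaled Chebyshev polynomial $p$ of degree $k$ has $p(0)=1$ and satisfies $|p|\le2e^{-k\gamma(\kappa')}$ on the interval above. Let $c=p(M)e_0$. By (4), $\sum_jc_j=1$. So $w=\sum_jc_j\Pi_{W_j}x\in W_k$ satisfies $x-w=\sum_jc_jz_j$, and
$$(x-w)^\top A(x-w)=c^\top Hc\le(1+\zeta)\,c^\top Dc\le\tfrac{16}3e^{-2k\gamma(\kappa')}H_{00}\le\epsilon.\qquad\blacksquare$$

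### B.2 Lower Bounds

We use two standard facts.

**Lemma B.1.** *There is a family $\mathcal S(s,k)$ of at least $P(s,k)$ subsets of $[T]$, each of size $s$, whose pairwise intersections have size less than $k$.*

*Proof.* Choose the sets greedily. Each choice excludes at most $\binom sk\binom{T-k}{s-k}$ of the $\binom Ts$ candidates, including itself. The second number divided by the first is $P(s,k)$. $\blacksquare$

**Lemma B.2.** *Let $Q$ be an orthogonal projection. Suppose the vectors $Q\theta_S$, for $S\in\mathcal S$, are pairwise orthogonal with squared norm $m$. If $W$ is an affine subspace with $\dim W+1\le|\mathcal S|/2$, then $\inf_Wr_S\ge m/4$ for some $S\in\mathcal S$.*

*Proof.* The space $E=\operatorname{span}(QW)$ has dimension at most $|\mathcal S|/2$. By orthogonality, $\sum_S\|\Pi_EQ\theta_S\|^2\le m\dim E$. Hence some $Q\theta_S$ has squared distance at least $m/2$ from $E$. The squared distance from $\theta_S$ to $W$ is at least as large, and (1) gives the claim. $\blacksquare$

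#### B.2.1 Proof of Theorem 4.1

We first prescribe the minimizers and then find Hessians that produce them. Put $p_j=j/s$, $q_j=1-p_j$ and $\phi(a)=(a-1)(\kappa-a)$.

**Step 1: multipliers.** For $1\le j<k$, define $\xi_j>0$ by
$$\sinh\xi_j=\frac{\sinh\gamma}{2\sqrt{p_jq_j}}.$$
We claim that there are $\alpha_j>0>\beta_j$ with
$$q_j\alpha_j+p_j\beta_j=0,\qquad\frac{\phi(\alpha_j)}{-\phi(\beta_j)}=\frac{p_j}{q_j}\,e^{-2\xi_j}.\tag{5}$$

Drop the index $j$, and write $R=e^{-2\xi}$ and $h=\coth\gamma=(\kappa+1)/(2\sqrt\kappa)$. For any $u>0$, the choice $\alpha=\sqrt\kappa\,pu$ and $\beta=-\sqrt\kappa\,qu$ satisfies the first equation. It also gives
$$\frac{\phi(\alpha)}{-\phi(\beta)}=\frac pq\cdot\frac{2h-pu-1/(pu)}{2h+qu+1/(qu)}.$$
The second equation therefore becomes
$$2h(1-R)=u\,(p+Rq)+\frac{q+Rp}{pq\,u}.\tag{6}$$
Since $(p+Rq)(q+Rp)=pq(1-R)^2+R$, the minimum of the right side over $u>0$ is $2\sqrt{(1-R)^2+R/(pq)}$. By the definition of $\xi$,
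$$\frac R{pq}=\frac{(1-R)^2}{4pq\sinh^2\xi}=\frac{(1-R)^2}{\sinh^2\gamma}.$$
The minimum thus equals $2h(1-R)$, so the minimizing $u$ solves (6). This proves the claim.

At the two ends, set
$$\alpha_0=\frac{2\kappa}{\kappa+1},\qquad\alpha_k=1,\qquad\beta_k=1-\frac sk.$$
The first equation of (5) then also holds for $j=k$. Moreover, $\phi(\alpha_j)>0$ for $0\le j<k$, and $\phi(\beta_j)<0$ for $1\le j\le k$.

**Step 2: blocks.** Define positive numbers $x_0,\dots,x_k$ by $x_0=1/\alpha_0$ and
$$x_j^2\,\phi(\alpha_j)+x_{j+1}^2\,\phi(\beta_{j+1})=0\qquad(0\le j<k).\tag{7}$$
Fix $j<k$, and let $v=(x_j,x_{j+1})$ and $g=(\alpha_jx_j,\beta_{j+1}x_{j+1})$. Equation (7) says that the nonzero vector $g-v$ is orthogonal to $\kappa v-g$. Define
$$B_j=I+(\kappa-1)\Pi_{\operatorname{span}(g-v)}.$$
This $2\times2$ matrix has eigenvalues $1$ and $\kappa$. Since $(\kappa-1)v=(g-v)+(\kappa v-g)$, it satisfies $B_jv=g$.

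**Step 3: tasks.** Index the coordinates by the sets $U\subseteq[T]$ with $|U|\le k$. For fixed $t$, the pairs $(U,U\cup\{t\})$ with $t\notin U$ and $|U|<k$ are disjoint. Let $A_t$ act as $B_{|U|}$ on each such pair, and as the identity on the remaining coordinates. Then $I\preceq A_t\preceq\kappa I$. Set
$$f_t(\theta)=\tfrac12\theta^\top A_t\theta-e_\emptyset^\top\theta+\tfrac12e_\emptyset^\top A_t^{-1}e_\emptyset.$$
Each $f_t$ has minimum zero, and $F\le\max_tf_t(0)\le1/2$.

For $|S|=s$, we claim that
$$\theta_S=\sum_{U\subseteq S,\ |U|\le k}x_{|U|}\,e_U.\tag{8}$$
Apply $A_t$, with $t\in S$, to the right side. The result vanishes at every $U\not\subseteq S$. At a set $U\subseteq S$ of size $j$, it equals $\beta_jx_j$ if $t\in U$ and $\alpha_jx_j$ otherwise. The average over $t\in S$ is therefore $\alpha_0x_0=1$ for $j=0$, and $(q_j\alpha_j+p_j\beta_j)x_j=0$ for $j\ge1$. The averaged vector is $e_\emptyset$, which proves (8).

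**Step 4: the top level.** Let $Q$ project onto the coordinates with $|U|=k$. By (8), the vectors $Q\theta_S$ for $S\in\mathcal S(s,k)$ have disjoint supports and squared norm $m=\binom skx_k^2$. We have
$$x_0^2\phi(\alpha_0)=\frac{(\kappa-1)^2}{4\kappa},\qquad-\phi(\beta_k)\le\kappa\frac{s^2}{k^2},\qquad\prod_{j=1}^{k-1}\frac{p_j}{q_j}=\binom{s-1}{k-1}^{-1}.$$
Telescoping (7) and using (5), we obtain
$$m\ge\frac k{4s}\Big(1-\frac1\kappa\Big)^2\exp\Big(-2\sum_{j=1}^{k-1}\xi_j\Big).$$

Since $\sinh(c\gamma)\ge c\sinh\gamma$ for $c\ge1$, we have $\xi_j\le\gamma/(2\sqrt{p_jq_j})$. The function $y\mapsto(y(s-y))^{-1/2}$ is convex, so its value at $j$ is at most its integral over $[j-\frac12,j+\frac12]$. Therefore
$$\sum_{j=1}^{k-1}\xi_j\le\gamma\int_0^k\frac{s\,dy}{2\sqrt{y(s-y)}}=\gamma s\arcsin\sqrt{k/s}.$$
Condition (2) now gives $\epsilon F\le\epsilon/2<m/4$. Lemmas B.1 and B.2 finish the proof. $\blacksquare$

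#### B.2.2 Proof of Proposition 4.3

**(a)** Let $s=2k$. For $1\le K\le s$, consider the tasks
$$g_t(x)=\tfrac12\|x-e_t\|^2+\tfrac{K-1}2(x_t-1)^2,\qquad x\in\mathbb R^T.\tag{9}$$
They are $1$-strongly convex and $K$-smooth, with minimum zero and $g_t(0)=K/2$. For $|S|=s$ and any scalar $c$,
$$\nabla g_S(c\mathbf 1_S)=\omega(c-a)\mathbf 1_S,\qquad\omega=1+\frac{K-1}s,\qquad a=\frac K{s+K-1}>\frac K{2s}.\tag{10}$$

Take $K=\kappa$. Then $\theta_S=a\mathbf 1_S$ and $F\le\kappa/2$. Distinct members of $\mathcal S(2k,k)$ satisfy
$$\|\theta_S-\theta_{S'}\|^2>a^2s>\frac{\kappa^2}{8k}\ge4\epsilon\kappa.$$
By (1), a model with $r_S\le\epsilon F$ lies within distance $\sqrt{\epsilon\kappa}$ of $\theta_S$. Hence no model serves two members of $\mathcal S(2k,k)$.

**(b)** Let $s=48k$ and $K=\kappa/3$, so that $1\le K\le s$. For $(x,y)\in\mathbb R^T\times\mathbb R$, let $f_t$ be
$$\tfrac12\|x\|^2+\tfrac K2y^2+\tfrac K2(x_t+y-1)^2$$
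minus its minimum. Its Hessian lies between $\operatorname{diag}(I,K)$ and $\kappa I$, and $F\le K/2$.

The minimizer $(x,y)$ of any mixture $\lambda$ satisfies
$$x_t=K\lambda_t(1-y-x_t),\qquad Ky=\sum_tx_t.\tag{11}$$
Thus $x_t=(1-y)\sigma_t$, where $\sigma_t=K\lambda_t/(1+K\lambda_t)$, and $Ky=(1-y)\sum_t\sigma_t$. It follows that $0<y<1$, $x\ne0$ and $0\le x_t\le K\lambda_t$. Summing the first equation of (11) over $t$ gives
$$K(1-2y)=\sum_tK\lambda_tx_t\ge\|x\|^2.\tag{12}$$
Every possible library member satisfies (12).

For $|S|=s$, the solution of (11) is $x=a\mathbf 1_S$ and $y=(1-a)/2$, where now $a=K/(2s+K)\ge K/(3s)$. The hypothesis on $k$ gives $\sqrt\epsilon\le K/(6s)\le a/2$.

Suppose that a convex combination $(\bar x,\bar y)=\sum_iw_i(x^i,y^i)$ of library members has $r_S\le\epsilon F$. The lower bound on the Hessian gives
$$\|\bar x-a\mathbf 1_S\|^2+K\Big(\bar y-\frac{1-a}2\Big)^2\le K\epsilon\le\frac{Ka^2}4.$$
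With $u_S=\mathbf 1_S/\sqrt s$, this implies $1-2\bar y\le2a$ and $\langle\bar x,u_S\rangle\ge a\sqrt s/2$. By (12) and Jensen's inequality,
$$\sum_iw_i\|x^i\|^2\le2Ka\le6a^2s\le24\sum_iw_i\langle x^i,u_S\rangle^2.$$
So some member $i$ satisfies $\langle x^i,u_S\rangle^2\ge\|x^i\|^2/24$.

Suppose one member satisfies this inequality for $n$ sets of $\mathcal S(48k,k)$. Since $x^i\neq0$, the Gram matrix of the corresponding vectors $u_S$ has norm at least $n/24$. Its diagonal entries are $1$ and its other entries lie in $[0,1/48]$, so its norm is at most $1+n/48$. Hence $n\le48$, and the library has at least $P(48k,k)/48$ members. $\blacksquare$

#### B.2.3 Proof of Proposition 4.4

Let $s=2k$, $K=\kappa-1$ and $\mathcal S=\mathcal S(2k,k)$. Take $g_t$, $a$ and $\omega$ from (9) and (10). In $\mathbb R^T\times\mathbb R^{\mathcal S}$, define
$$\tau=a\sqrt{s/8},\qquad c_S=\big(\tfrac a2\mathbf 1_S,\ \tau e_S\big),\qquad C=\operatorname{conv}\big(\{0\}\cup\{c_S:S\in\mathcal S\}\big).$$
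Let $f_t(x,y)$ be
$$g_t(x)+\tfrac12\|y\|^2+\tfrac12\operatorname{dist}\big((x,y),C\big)^2$$
minus its minimum. The last term is convex and has the $1$-Lipschitz gradient $\theta-\Pi_C\theta$. So $f_t$ is $1$-strongly convex and $\kappa$-smooth. Evaluating at the origin gives $F\le K/2$.

Put $b=\frac\omega{\omega+1}\cdot\frac a2\ge\frac a4$ and
$$v_S=c_S+\big(b\mathbf 1_S,\ -\tfrac\tau2e_S\big).$$
Distinct members of $\mathcal S$ share fewer than $s/2$ elements. Hence every other generator $c'$ of $C$, including $0$, satisfies
$$\langle v_S-c_S,\ c'-c_S\rangle\le-\frac{abs}4+\frac{\tau^2}2\le0.$$
Thus $\Pi_Cv_S=c_S$. By (10),
$$\nabla f_S(v_S)=\Big(\big[\omega(b-\tfrac a2)+b\big]\mathbf 1_S,\ \big[\tfrac\tau2-\tfrac\tau2\big]e_S\Big)=0,$$
so $\theta_S=v_S$.

The $y$-components of these minimizers are orthogonal, with squared norm $m=\tau^2/4=a^2s/32$. Since $K\ge\kappa/2$,
$$\frac m4>\frac{K^2}{1024k}\ge\frac{\epsilon K}2\ge\epsilon F.$$
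Lemmas B.1 and B.2 finish the proof. $\blacksquare$

### B.3 Matching the Bounds

#### B.3.1 Proof of Theorem 5.1

**Upper bounds.** Theorem 3.1 with $k=\lceil3\kappa/\epsilon\rceil$ covers all cells with entry $\kappa/\epsilon$. With $k=\lceil\kappa/\sqrt\epsilon\rceil$, it covers averaging for quadratic families.

For the remaining cell, apply Theorem 3.2 with $\zeta=1/3$. Then
$$k\le\big\lceil\sqrt{\kappa/8}\,\log(6/\epsilon)\big\rceil\le\kappa/\epsilon\le\sqrt T,$$
so $1+T/\eta^2\le1+9T^3\le T^4$.

**Lower bounds.** In Propositions 4.3(a), 4.3(b) and 4.4, and in Theorem 4.1 with $s=k$, take $k$ to be the integer part of
$$\frac\kappa{32\epsilon},\qquad\frac\kappa{864\sqrt\epsilon},\qquad\frac\kappa{1024\epsilon},\qquad\frac{\log(1/(20\epsilon))}{\pi\gamma},$$
respectively. Each number lies between $1$ and $\sqrt T/32$. In particular, rounding loses at most a factor of two, and the hypotheses of the three propositions hold. In the last case, the right side of (2) is at least $20\epsilon/18>\epsilon$.

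Each result gives $N\ge P(s,k)/48$ for some $s\le48k$. Using $\binom Tk\ge(T/k)^k$, $\binom sk\le(48e)^k$ and $T\ge9\cdot10^{10}$, we get
$$N\ge\Big(\frac T{10^6k}\Big)^k\ge\Big(\frac{32\sqrt T}{10^6}\Big)^k\ge T^{k/12}.$$
Proposition 4.4 covers the whole second column of Table 1, because $N_{\rm aff}\le N_{\rm avg}\le N_{\rm sel}$. $\blacksquare$

#### B.3.2 Proof of Corollary 5.2

In Theorem 3.2, neither $k$ nor $\eta$ depends on $T$. The upper limit is therefore at most $\lceil\log(6/\epsilon)/(2\gamma(\kappa'))\rceil$ for every $\zeta$. Letting $\zeta\to0$ bounds it by $\log(6/\epsilon)/(2\gamma)+1$.

For the lower limit, apply Theorem 4.1 with $k=\lfloor0.72k_*\rfloor$ and $s=\lceil6k/5\rceil$. As $\epsilon\to0$,
$$\frac sk\arcsin\sqrt{k/s}\ \longrightarrow\ \frac65\arcsin\sqrt{5/6}<1.381.$$
Since $0.72\cdot1.381<1$, condition (2) holds for all sufficiently small $\epsilon$. Finally, $\log P(s,k)/\log T\to k$ as $T\to\infty$. $\blacksquare$

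## C Example for Remark 4.2

In Theorem 4.1, take $s=k$, $T=3k$ and $\kappa=100k^2$. Then $\gamma k\le0.2/0.99$, so the right side of (2) is at least
$$\tfrac18(0.99)^2e^{-0.2\pi/0.99}>\tfrac1{16}.$$
For $1\le j\le k$ we have $\binom{3k}{j-1}\le\frac12\binom{3k}j$, and hence
$$3^k\le\binom{3k}k\le d\le2\binom{3k}k.$$
Thus $T=O(\log d)$ and $\kappa=O(\log^2d)$. Every $\frac1{16}$-robust affine subspace satisfies $\dim W+1>\frac12\binom{3k}k\ge d/4$.

## D Limitation

The results concern population risks and worst-case convex families. They do not predict how many models a particular neural network needs. Theorem 5.1 assumes many tasks and unrestricted dimension, and it does not settle the regime of fixed $T$ and $\epsilon\to0$. We count stored models and do not claim that the search in Algorithm 1 is efficient. Finally, the lower bounds concern scalar merging coefficients and fixed subspaces. They do not apply to Hessian-weighted merging [21], which is exact for quadratic tasks when the full Hessians are stored.
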